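\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Cost of Public Segmentation\\ When Consumers Buy from Several Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With unit demand, the consumer-optimal segmentation of an oligopoly can be made public. I ask what happens when a consumer may buy from several firms. Each firm sells one product and never prices below cost, there are finitely many consumer types, and the equilibrium best for consumers is played. Under gross substitutes, a private segmentation is efficient and holds every firm to its minimax profit. Public segmentation obeys a square law instead. Suppose that at most $k\geq2$ firms are indispensable to any consumer's efficient purchase, and that private segmentation can give consumers a share $\sigma$ of the available surplus. Then public segmentation can give them at least $\sigma^2/(8+4k\sigma)$, and in some duopolies no more than $5\sigma^2/4$. For fixed $k$ and $\sigma\to0$, the guarantee improves to $(1/2-o(1))\sigma^2$, and $1/2$ is the best constant valid for all $k$.
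\end{abstract}

\section{Introduction}

Li (2020) extends the consumer-optimal segmentation of Bergemann, Brooks and Morris (2015, henceforth BBM) to competing firms with differentiated products. His theorem has two parts. Information can make trade efficient while holding every firm to its minimax profit. And that information can be public: consumers gain nothing from telling different firms different things.

In Li's model a consumer buys from at most one firm. Yet some households take two newspapers or streaming services while others take one, and some manufacturers use several suppliers. This paper asks which part of the theorem survives in such markets. If the second part fails, how much do consumers lose when all firms must be given the same data?

Li's construction does not answer these questions. It sorts consumers by their favorite firm, so that all other firms have nothing to lose and price at cost. Once a consumer can buy from two firms, a firm may have loyal customers in the very segment where it is supposed to undercut a rival. Such segments may have only mixed equilibria, and there are no formulas for these equilibria under general preferences.

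I obtain three results for markets with finitely many types. First, efficiency and minimax profits can be achieved together, by private signals, whenever products are gross substitutes. For any valuation outside this class, there are costs at which they cannot (Proposition \ref{private}). The other two results assume gross substitutes.

Second, call a firm \emph{pivotal} for a consumer if every efficient bundle for her includes its product. Public segmentation is optimal if no consumer has two pivotal firms. Any type with two pivotal firms can be paired with a unit-demand type to form a market in which it is not (Proposition \ref{boundary}).

The third and main result measures the loss (Proposition \ref{square}). Let $\sigma$ and $\tau$ be the largest shares of efficient surplus that consumers can obtain under all segmentations and under public ones. Suppose each consumer has at most $k$ pivotal firms. For $k=1$ we have $\tau=\sigma$. For $k\geq2$, the worst case over all markets satisfies
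\[
\frac{\sigma^2}{8+4k\sigma}\ \leq\ \inf\tau\ \leq\ \frac54\,\sigma^2 .
\]
As $\sigma\to0$, the coefficient on $\sigma^2$ lies between $\frac12$ and $\frac{k}{2(k-1)}$. Thus a requirement that data be shared can destroy all but an arbitrarily small fraction of consumer surplus, even with two firms and two types. For given $k$, however, this happens only where consumers' share was small to begin with.

The logic is as follows. A firm charges a low price when its loyal customers are pooled with customers whom a rival is trying to attract. The rival bids aggressively for these customers when it can tell them apart from its own loyal customers. If the same people are loyal to both firms, one firm should see the two groups pooled and the other should see them separated. A public signal cannot do both. The loss is limited because this conflict matters only when the rival's offer is valuable to consumers, and full revelation then gives them some surplus.

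Section 2 presents two markets in which public segmentation fails, for different reasons. Section 3 contains the model and the proofs, and Section 4 records what remains open.

\paragraph{Related Literature:} The closest papers are Li (2020), Elliott, Galeotti, Koh and Li (2026), and Bergemann, Brooks and Morris (2025). They find consumer-optimal information under price competition, the last allowing for privately known costs. All three assume unit demand. The positive half of Proposition \ref{private} follows their method of applying BBM to a firm's marginal contribution. Proposition \ref{square} needs a different argument, since the minimax bound is no longer attainable.

Babaioff, Nisan and Paes Leme (2014) study the pricing game used here, mainly with a commonly known valuation, and show that sellers of substitutes earn their marginal contributions. Lu and Matsushima (2024) compare uniform and personalized prices in a Hotelling duopoly where consumers may buy both products. Neither paper designs information. Haghpanah and Siegel (2022) study segmentation when a single firm sells all the products. My converse results follow the pattern of the maximal-domain theorems of Gul and Stacchetti (1999) and Ausubel and Milgrom (2002). That loyal customers soften a firm's pricing goes back to Varian (1980) and Narasimhan (1988).

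Large gaps between public and private signals are known in abstract persuasion problems with many receivers (Dughmi and Xu, 2017), and my second example is of that kind. Kuwahara, Mikami and Yamamoto (2026) give conditions under which the gap disappears because players have rich private types known to the designer. Firms here have no such types. My proof of the square law uses the supporting-hyperplane form of concavification (Kamenica and Gentzkow, 2011; Dworczak and Kolotilin, 2024). It also uses segments with only two types, which Banerjee, Munagala, Shen and Wang (2024) employ to obtain approximation guarantees under monopoly.

\section{Two Examples}

In both examples costs are zero and prices are nonnegative.

\subsection{Duopoly Where Some Consumers Buy Both Products}\label{ex1}

Every consumer values product 1 at $10$ and product 2 at $1$. Type $H$ has a use for both products, while type $L$ has a use for only one. Table \ref{tab} describes the market. Efficient surplus is $10.9$.

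\begin{table}[h]
\centering
\begin{tabular}{ccccc}
Type & Product 1 & Product 2 & Both & Mass\\ \hline
$H$ & $10$ & $1$ & $11$ & $0.9$\\
$L$ & $10$ & $1$ & $10$ & $0.1$\\ \hline
\end{tabular}
\caption{Valuations in the Duopoly}\label{tab}
\end{table}

Tell firm 2 the consumer's type, and tell firm 1 nothing. Let firm 2 charge $1$ to type $H$ and $0$ to type $L$. Type $L$ will then pay $9$ for product 1 and type $H$ will pay $10$, so a price of $9$ is optimal for firm 1. Given that price, firm 2 cannot sell to $L$ at a profit. This is an efficient equilibrium with consumer surplus $1$. No segmentation does better, because the firms can always secure $9$ and $0.9$.

Now take any public segment, and let $q$ be its share of type $H$. Firm 2 can secure $q$ by selling to $H$, so in equilibrium it never charges less than $q$. Firm 1 can therefore sell to everyone at any price below $9+q$. Total surplus is at most $10+q$, which leaves consumers at most
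\[
(10+q)-q-(9+q)=1-q .
\]
Since $q$ averages to $0.9$, no public segmentation gives consumers more than $0.1$. Full revelation attains this amount.

\subsection{Oligopoly with Independent Products}\label{ex2}

There are $k$ firms and two equally likely types, and values add across products. Type $L$ values each product at $1$. Type $H$ values product $j$ at $1+M^j$, where $M\geq2$. Each firm is effectively a monopolist. Giving each its own BBM segmentation, privately, yields consumer surplus $1/2$ per product and $k/2$ in total.

In a public segment with a share $q$ of type $H$, firm $j$ charges $1$ only if $qM^j\leq1-q$. It then leaves consumers $qM^j$, and otherwise it leaves them nothing. Summing the geometric series, consumer surplus in the segment is at most $(1-q)M/(M-1)$. The average of this bound tends to $1/2$ as $M$ grows. Each firm calls for a different mix of the two types, and a public segment can suit only one firm at a time.

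\section{Model and Results}

The set of firms is $\N=\{1,\dots,N\}$. Firm $i$ sells one indivisible product at marginal cost $c_i\geq0$. As in Li (2020), firms do not price below cost, so firm $i$ chooses a markup $m_i=p_i-c_i\geq0$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$.

A consumer's type is a nondecreasing function $v:2^{\N}\to\mathbb{R}_+$ with $v(\emptyset)=0$. Her payoff from the bundle $S$ is $v(S)-p(S)$. A market is a finitely supported distribution over types. Fix a market $x_*$ with support $V$, and let $\E$ denote expectation under it.

A \emph{segmentation} is a joint distribution of the type and one signal per firm, with marginal $x_*$ on types. Each firm sees its own signal, and firms choose markups simultaneously, possibly at random. The consumer then buys an optimal bundle. Her tie-breaking rule is part of the equilibrium and may depend on the signals. A segmentation is \emph{public} if all firms see the same signal, and the resulting posteriors are its \emph{segments}. Let $C$ be the supremum of consumer surplus over all segmentations and equilibria, and let $P$ be the supremum over public ones. A firm's \emph{minimax profit} is the infimum of its best-response profit over segmentations, rivals' strategies and tie-breaking rules.

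For a type $v$ and a set of firms $T$, let $W_v(T)=\max_{S\subseteq T}\{v(S)-c(S)\}$. An outcome is \emph{efficient} if each type $v$ generates surplus $W_v(\N)$. For $i\in J\subseteq\N$, define
\begin{gather*}
w_i^J(v)=W_v(J)-W_v(J\setminus i),\qquad w_i(v)=w_i^{\N}(v),\\
a_i(v)=W_v(\{i\}),\qquad u(v)=W_v(\N)-\sum_i w_i(v).
\end{gather*}
Thus $w_i$ is firm $i$'s marginal contribution, and $a_i$ is the surplus it can create alone. Firm $i$ is \emph{pivotal} for $v$ if $w_i(v)>0$. Pivotal firms belong to every efficient bundle, so a unit-demand type has at most one. Set
\[
\pi_i^*=\max_{m\geq0}\ m\,x_*\{v:w_i(v)\geq m\},\qquad \Pi=\sum_i\pi_i^*,\qquad \overline W=\E\, W_v(\N),\qquad U=\E\,u .
\]

The consumer's indirect utility is
\[
\phi_v(m)=\max_S\{v(S)-c(S)-m(S)\}=\max_T\{W_v(T)-m(T)\}.
\]
I write $\infty$ for a markup high enough to rule out a sale. Her \emph{reservation markup} for product $i$ is
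\[
t_i(v,m_{-i})=\phi_v(0,m_{-i})-\phi_v(\infty,m_{-i}).
\]
She buys product $i$ if $m_i<t_i$, does not buy it if $m_i>t_i$, and
\begin{equation}\label{res}
\phi_v(m)=\phi_v(\infty,m_{-i})+\big(t_i(v,m_{-i})-m_i\big)^+ .
\end{equation}
I drop the argument $v$ when the type is clear.

A type satisfies \emph{gross substitutes} (Kelso and Crawford, 1982) if, whenever $S$ is optimal and some prices rise, some new optimal bundle contains all products in $S$ whose prices did not change. Examples are unit demand, additive values, and sums of such valuations over disjoint sets of products. I use two known facts about $f(p)=\max_S\{v(S)-p(S)\}$. First, $v$ satisfies gross substitutes if and only if $f$ is submodular on $\mathbb{R}^N_+$ (Ausubel and Milgrom, 2002). Second, in that case $f$ is $L^\natural$-convex (Fujishige and Yang, 2003; Murota, 2003), which means that for all $p,p'$ and $\Delta\geq0$,
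\begin{equation}\label{Lnat}
f(p)+f(p')\geq f\big((p-\Delta\one)\vee p'\big)+f\big(p\wedge(p'+\Delta\one)\big).
\end{equation}

\begin{lemma}\label{gs}
Let $v$ satisfy gross substitutes, and let $J\subseteq\N$.
\begin{enumerate}
\item[(i)] $t_i$ is nondecreasing in $m_{-i}$, and $t_i(m_{-i}+\Delta\one)\leq t_i(m_{-i})+\Delta$ for $\Delta\geq0$.
\item[(ii)] $w_i\leq t_i\leq a_i$, and $w_i^J$ is nonincreasing in $J$.
\item[(iii)] If $m_j\leq w_j^J$ for $j\in J$ and $m_j=\infty$ for $j\notin J$, then $\phi(m)=W(J)-m(J)$ and $t_j(m_{-j})=w_j^J$ for all $j\in J$.
\item[(iv)] $\sum_{j\in J}w_j^J\leq W(J)\leq u+\sum_{j\in J}w_j$. In particular, $u\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity follows from submodularity of $\phi$. Let $t=t_i(m_{-i})$, and apply (\ref{Lnat}) at the markups $(\infty,m_{-i}+\Delta\one)$ and $(t,m_{-i})$. Since $\phi(t,m_{-i})=\phi(\infty,m_{-i})$, this gives $\phi(\infty,m_{-i}+\Delta\one)\geq\phi(t+\Delta,m_{-i}+\Delta\one)$. Now use (\ref{res}).

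(ii) If rivals in $J$ have markup $0$ and the other rivals have markup $\infty$, then $t_i=w_i^J$. Apply (i), noting that the extreme cases are $J=\N$ and $J=\{i\}$.

(iii) By (ii), $W(T)-m(T)$ is nondecreasing in $T\subseteq J$. So the maximum defining $\phi$ is attained by $J$ at both $m$ and $(0,m_{-j})$, and by $J\setminus j$ at $(\infty,m_{-j})$.

(iv) Add the firms in $J$ one at a time, then the remaining firms, and bound each increment of $W$ from below using (ii).
\end{proof}

My first result solves the problem when signals may be private.

\begin{proposition}\label{private}
(a) If all types satisfy gross substitutes, some segmentation has an efficient equilibrium in which each firm $i$ earns its minimax profit, and that profit is $\pi_i^*$. Hence $C=\overline W-\Pi$.

(b) If $v$ violates gross substitutes, there are costs such that, in the market consisting of $v$ alone, no efficient equilibrium of any segmentation gives all firms their minimax profits.
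\end{proposition}

\begin{proof}
The first two steps prove (a), and the third proves (b).

\paragraph{Step One: Minimax Profits.} Since $t_i\geq w_i$, firm $i$ can earn arbitrarily close to $\pi_i^*$ with a uniform markup. If it has no information and its rivals price at cost, then $t_i=w_i$ and it can earn no more. So $\pi_i^*$ is its minimax profit, and $C\leq\overline W-\Pi$.

\paragraph{Step Two: Private Signals.} Consider a monopolist with zero cost whose customers have values $w_i$. Take its consumer-optimal segmentation (BBM, Theorem 1), with zero values in a segment of their own, and label each segment by its price. This gives a finitely valued random variable $\mu_i\in[0,w_i]$, positive exactly when $w_i$ is, such that
\begin{equation}\label{bbm}
\E\mu_i=\pi_i^*\qquad\text{and}\qquad \mu_i\geq m\Pr(w_i\geq m\mid\mu_i)\quad\text{for all }m\geq0 .
\end{equation}
Draw each $\mu_i$ from its distribution given $w_i(v)$, independently across firms given $v$. Tell firm $i$ only $\mu_i$, and let it charge that markup.

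Apply Lemma \ref{gs}(iii) with $J=\N$. An efficient bundle includes every firm with $\mu_i>0$, so it gives the consumer $W(\N)-\mu(\N)=\phi(\mu)$. Let her buy it. Moreover, $t_i(\mu_{-i})=w_i$ at every realization. By (\ref{bbm}), no firm gains from deviating, and firm $i$ earns $\pi_i^*$.

\paragraph{Step Three: Necessity.} Suppose $v$ violates gross substitutes. By (\ref{res}) at zero costs, $f$ would be submodular if each difference $f(0,p_{-i})-f(\infty,p_{-i})$ were nondecreasing in $p_{-i}$. So for some $i$, this difference falls strictly between some $p_{-i}$ and some $p'_{-i}\geq p_{-i}$. Take $c=(0,p_{-i})$. With a single type, the minimax profit of firm $j$ is $b_j=\inf_{m_{-j}}t_j(m_{-j})\leq w_j$. The choice of costs ensures that $b_i<w_i$.

Suppose an efficient equilibrium has profits $b$. No firm $j$ charges less than $b_j$, since it could raise such a markup without losing the sale. If $b_j>0$, firm $j$ is pivotal and always sells, so $m_j=b_j$ almost surely. If $b_j=0$, it almost surely collects no markup. Hence, almost surely,
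\[
\phi(0,m_{-i})\geq W(\N)-b(\N\setminus i).
\]
Also $b_j\leq w_j^T$ whenever $j\in T$, so $W(T)-b(T)$ is nondecreasing in $T$. Together with $m\geq b$, this gives
\[
\phi(\infty,m_{-i})\leq W(\N\setminus i)-b(\N\setminus i).
\]
Thus $t_i\geq w_i>b_i$ almost surely, and firm $i$ has a profitable deviation.
\end{proof}

From now on all types satisfy gross substitutes. In the market consisting of $v$ alone, the equilibrium of Step Two gives the consumer $u(v)$. So full revelation yields consumer surplus $U$, and $U\leq P\leq C$. The next result identifies the role of unit demand in making $P$ equal to $C$.

\begin{proposition}\label{boundary}
Assume gross substitutes.

(a) If each type has at most one pivotal firm, a public segmentation attains $C$.

(b) If a type $H$ has at least two pivotal firms, there is a unit-demand type $L$ such that $P<C$ in the market with equal shares of $L$ and $H$.
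\end{proposition}

\begin{proof}
(a) This is Li's construction. Announce the whole vector $\mu$ from Step Two. If $\mu_i>0$, all other coordinates must be zero, so firm $i$ learns nothing beyond $\mu_i$. If $\mu_i=0$, then $t_i=w_i=0$ and firm $i$ cannot sell at a profit. The equilibrium therefore survives.

(b) Let firms 1 and 2 be pivotal for $H$. Put $A=w_1(H)$ and choose $0<\delta<\min\{A/2,w_2(H)\}$. Let $L$ have unit demand, with values $c_1+A$ for product 1, $c_2+\delta$ for product 2, and zero for the rest. Then $w_1(L)=A-\delta$ and $\pi_1^*=A-\delta$.

In a segment with a share $q$ of type $H$, firm 2 can secure $q\delta$, so $m_2\geq q\delta$ almost surely. Type $L$ then has reservation markup $A-(\delta-m_2)^+\geq A-(1-q)\delta$ for product 1, and that of type $H$ is at least $A$. Averaging over segments, firm 1 earns at least $A-\delta/2=\pi_1^*+\delta/2$. The other firms earn at least their minimax profits, so $P\leq C-\delta/2$.
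\end{proof}

I now turn to the size of the gap. For a market with $\overline W>0$, let $\sigma=C/\overline W$ and $\tau=P/\overline W$. Let $R_k(\sigma)$ be the infimum of $\tau$ over all gross substitutes markets with the given $\sigma$ in which each type has at most $k$ pivotal firms. Costs and the number of firms are unrestricted.

\begin{proposition}\label{square}
For every $k\geq2$ and $\sigma\in(0,1)$,
\[
\frac{\sigma^2}{8+4k\sigma}\ \leq\ R_k(\sigma)\ \leq\ \frac54\,\sigma^2 .
\]
Moreover,
\[
\frac12\ \leq\ \liminf_{\sigma\to0}\frac{R_k(\sigma)}{\sigma^2}\ \leq\ \limsup_{\sigma\to0}\frac{R_k(\sigma)}{\sigma^2}\ \leq\ \frac{k}{2(k-1)} .
\]
\end{proposition}

\begin{proof}
Four steps establish the lower bounds, and a fifth the upper bounds. Fix a market in which each type has at most $k$ pivotal firms. By Proposition \ref{private},
\begin{equation}\label{C}
C=U+\sum_i\E w_i-\Pi .
\end{equation}
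The plan is to show that if $P$ is small, the positive values of each $w_i$ are concentrated. A uniform markup then captures most of $\E w_i$, so $C$ is small as well.

\paragraph{Step One: Shadow Values.}

\begin{lemma}\label{dual}
There is a function $y:V\to\mathbb{R}_+$ with $\E y\leq P$ such that, in every segment $x\in\Delta(V)$ and every equilibrium of that segment, consumer surplus is at most $\sum_v x(v)y(v)$.
\end{lemma}

\begin{proof}
Let $F(x)$ be the supremum of equilibrium consumer surplus over public segmentations of $x$ with finitely many signals. Full revelation is one of them, so $F$ is well defined and nonnegative. It is bounded, and it is concave because segmentations can be combined. Since $x_*$ lies in the relative interior of $\Delta(V)$, there is a $y$ with $F(x)\leq\sum_vx(v)y(v)$ for all $x$, with equality at $x_*$. Point masses show that $y\geq0$.
\end{proof}

\paragraph{Step Two: Segments with Two Types.} The next lemma bounds prices in a mixed equilibrium without computing it. I impose price caps, and choose the segment so that no firm wants to exceed them.

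\begin{lemma}\label{two}
Let $L,H\in V$, let $J$ be a set of firms pivotal for $L$, and let $\Delta\geq0$. Put $\kappa_l=w_l^J(L)+\Delta$ for $l\in J$. Suppose that $a_l(H)>\kappa_l$ for some $l\in J$. Among these firms, let $j$ maximize $a_l(H)/w_l(L)$, and call the maximum $\rho$. Then $\rho>1$ and
\[
a_j(H)-\kappa_j\leq y(H)+(\rho-1)\,y(L).
\]
\end{lemma}

\begin{proof}
We have $\rho>1$ because $\kappa_j\geq w_j(L)$. Consider the segment with weight $1/\rho$ on $H$ and $1-1/\rho$ on $L$. Restrict each firm $l\in J$ to markups in $[0,\kappa_l]$. Restrict the other firms to $[0,\bar m]$, where $\bar m$ exceeds all valuations.

Simon and Zame (1990) prove the following. If strategy sets are compact metric spaces, and a payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values, then some measurable selection from it has a mixed equilibrium. The profit vectors generated by consumers' randomizations over optimal bundles form such a correspondence. So the restricted game has an equilibrium for some tie-breaking rule. Extend that rule to all markups by any measurable choice of optimal bundles.

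I claim that this remains an equilibrium when the restrictions are lifted. A firm outside $J$ sells nothing above $\bar m$. Suppose that $l\in J$ deviates to $m'>\kappa_l$. Its rivals in $J$ respect their caps, so Lemma \ref{gs}(i) and (iii) give
\[
t_l(L,m_{-l})\leq w_l^J(L)+\Delta=\kappa_l .
\]
Hence $L$ does not buy from $l$. Let $q$ be the probability that $H$ does. If $q=0$, the deviation earns nothing. If $q>0$, then $\kappa_l<m'\leq a_l(H)$, and the definition of $\rho$ gives $m'\leq\rho\,w_l(L)$. The deviation thus earns $qm'/\rho\leq q\,w_l(L)$. But any markup below $w_l(L)$ is allowed in the restricted game, sells to $L$ for sure, and sells to $H$ with probability at least $q$. So firm $l$ already earns at least $q\,w_l(L)$, which proves the claim.

In this equilibrium, $H$ can buy product $j$ alone and obtain at least $a_j(H)-\kappa_j$. Consumer surplus is therefore at least $(a_j(H)-\kappa_j)/\rho$. By Lemma \ref{dual}, it is at most $y(H)/\rho+(1-1/\rho)y(L)$.
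\end{proof}

\paragraph{Step Three: A Bound for Every $\sigma$.}

\begin{lemma}\label{first}
$C\leq U+2kP+\sqrt{8U\Pi}$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. For each type, start with the set $J$ of its pivotal firms and delete them one at a time. If some $j\in J$ has $w_j^J>(1+\eta)w_j$, delete one such firm and call it \emph{fragile}. Otherwise, delete a firm with the smallest $w_j$ and call it \emph{stable}. Let $J_i$ be the set present just before $i$ is deleted.

The terms $w_i^{J_i}$ sum to the value of $W$ on the initial set, and each is at least $w_i$. So Lemma \ref{gs}(iv) gives
\begin{equation}\label{fragile}
\sum_{i\text{ fragile}}w_i\leq u/\eta .
\end{equation}
If $i$ is stable, then every $j\in J_i$ has $w_j\geq w_i$ and $w_j^{J_i}\leq(1+\eta)w_j$.

Let $A_i$ be the set of types for which $i$ is stable and $y\leq w_i/2$. I claim that for all $L\in A_i$ and $H\in V$,
\begin{equation}\label{conc}
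w_i(H)\leq(1+2\eta)\,w_i(L)+2y(H).
\end{equation}
This is immediate unless $w_i(H)>(1+\eta)w_i(L)$. In that case, apply Lemma \ref{two} with $\Delta=0$ and with the set $J_i$ of type $L$. Firm $i$ has $a_i(H)\geq w_i(H)>\kappa_i$, so $\rho\geq w_i(H)/w_i(L)>1+\eta$. The firm $j$ in that lemma satisfies
\[
(\rho-1-\eta)w_i(L)\leq(\rho-1-\eta)w_j(L)\leq a_j(H)-\kappa_j\leq y(H)+\tfrac12(\rho-1)w_i(L).
\]
Rearranging gives $\rho\,w_i(L)\leq(1+2\eta)w_i(L)+2y(H)$, which implies (\ref{conc}).

If $A_i$ is nonempty, choose $L$ to minimize $w_i$ on $A_i$. Then $w_i(L)x_*(A_i)\leq\pi_i^*$. Sum (\ref{conc}) over $H\in A_i$ with weights $x_*(H)$. For any other type for which $i$ is pivotal, either $i$ is fragile or $w_i<2y$. Therefore
\[
\E w_i\leq(1+2\eta)\pi_i^*+2\,\E\big[y\,\one\{i\text{ pivotal}\}\big]+\E\big[w_i\one\{i\text{ fragile}\}\big].
\]
Sum over $i$ and use (\ref{C}), (\ref{fragile}) and $\E y\leq P$. The result is $C\leq U+2kP+2\eta\Pi+U/\eta$. Take the infimum over $\eta$.
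\end{proof}

For $\alpha,\beta\geq0$,
\begin{equation}\label{alg}
\sigma\leq\alpha\tau+\sqrt{\beta\tau}\quad\text{implies}\quad\sigma^2\leq(\beta+2\alpha\sigma)\tau .
\end{equation}
This is clear if $\sigma\leq\alpha\tau$, and otherwise follows by squaring $\sigma-\alpha\tau$. Since $U\leq P$ and $\Pi=(1-\sigma)\overline W$, Lemma \ref{first} gives the premise with $\alpha=2k+1$ and $\beta=8(1-\sigma)$. Hence $\tau\geq\sigma^2/(8+4k\sigma)$.

\paragraph{Step Four: The Constant $1/2$.} Raising the caps gradually improves the square-root term, at the expense of the term in $P$.

\begin{lemma}\label{second}
For every $\delta\in(0,1]$, $\;C\leq U+(2k^2/\delta)P+\sqrt{2(1+\delta)U\Pi}$.
\end{lemma}

\begin{proof}
Put $\theta=\delta/(2k)$ and $J(v)=\{j:\theta w_j(v)>y(v)\}$. Fix types $L$ and $H$ with $J=J(L)$ nonempty. For $j\in J$, let
\[
g_j=w_j^J(L)-w_j(L)\geq0,\qquad h_j=a_j(H)-w_j^J(L),\qquad h^*=\max_{j\in J}h_j .
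\]
By Lemma \ref{gs}(iv), $\sum_{j\in J}g_j\leq u(L)$. Whenever $0\leq\Delta<h^*$, Lemma \ref{two} supplies a firm $j\in J$ with $h_j>\Delta$ and
\[
h_j-\Delta\leq y(H)+(\rho-1)\theta w_j(L)=y(H)+\theta(h_j+g_j).
\]
If $h^*>0$, start at $\Delta=0$, replace $\Delta$ by this $h_j$, and repeat until $\Delta=h^*$. No firm is used twice, so there are at most $k$ rounds. Adding the inequalities gives $h^*\leq ky(H)+k\theta h^*+\theta u(L)$. As $k\theta\leq1/2$, we obtain $h^*\leq2ky(H)+2\theta u(L)$. This also holds if $h^*\leq0$.

Define $d_i(L)=g_i+2\theta u(L)$ for $i\in J(L)$, and $d_i(L)=0$ otherwise. These numbers do not depend on $H$. Since $w_i(H)\leq a_i(H)$, we have shown that
\begin{equation}\label{conc2}
w_i(H)\leq w_i(L)+d_i(L)+2ky(H)\ \text{ for }i\in J(L),\qquad\sum_i d_i(L)\leq(1+\delta)u(L).
\end{equation}

Fix a firm $i$ for which $B=\{v:i\in J(v)\}$ is nonempty, so that $\pi_i^*>0$. Let $\lambda=x_*(B)$, $r=\min_{v\in B}\{w_i(v)+d_i(v)\}$, and $z=\min\{w_i,r\}$. On $B$ we have $r-z\leq d_i$, and (\ref{conc2}) gives $w_i\leq z+2ky$. I claim that
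\begin{equation}\label{z}
\E[z\one_B]\leq\pi_i^*+\sqrt{2\pi_i^*\,\E d_i}.
\end{equation}
Let $\gamma=\ln(\lambda r/\pi_i^*)$. If $\gamma\leq0$, then $\E[z\one_B]\leq\lambda r\leq\pi_i^*$. If $\gamma>0$, the definition of $\pi_i^*$ gives
\[
\E[z\one_B]\leq\int_0^r\min\{\lambda,\pi_i^*/m\}\,dm=\pi_i^*(1+\gamma).
\]
Consequently,
\[
\E d_i\geq\lambda r-\E[z\one_B]\geq\pi_i^*(e^\gamma-1-\gamma)\geq\pi_i^*\gamma^2/2 .
\]
These two displays imply (\ref{z}).

Outside $B$ we have $w_i\leq y/\theta=2ky/\delta$. So, whether or not $B$ is empty,
\[
\E w_i\leq\pi_i^*+\sqrt{2\pi_i^*\,\E d_i}+(2k/\delta)\,\E\big[y\,\one\{i\text{ pivotal}\}\big].
\]
Sum over $i$, apply the Cauchy--Schwarz inequality, and use (\ref{conc2}) and (\ref{C}).
\end{proof}

Since $U\leq P$ and $\Pi\leq\overline W$, Lemma \ref{second} and (\ref{alg}) yield
\[
R_k(\sigma)\geq\frac{\sigma^2}{2(1+\delta)+(2+4k^2/\delta)\sigma}.
\]
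Letting $\sigma\to0$ and then $\delta\to0$ gives the constant $1/2$.

\paragraph{Step Five: Markets Where Full Revelation Is the Best Public Segmentation.} Take $k$ firms with zero costs, let $n=k-1$, and fix $\varepsilon\in(0,1)$. Types are indexed by $\ell=0,\dots,n$. Type $0$ has mass $1-\varepsilon$, and each other type has mass $\varepsilon/n$. With $\varepsilon_\ell=\ell\varepsilon/n$, let
\[
v_\ell(S)=\max\big\{\one\{k\in S\},\ \varepsilon_\ell\one\{\ell\in S\}\big\}+\varepsilon\,\big|S\cap\{\ell+1,\dots,n\}\big| .
\]
Type $\ell\geq1$ regards product $\ell$ as an inferior alternative to product $k$, and is loyal to firms $\ell+1,\dots,n$. These types satisfy gross substitutes. Up to units and labels, Section \ref{ex1} is the case $k=2$, $\varepsilon=0.1$.

For $j\leq n$ we have $w_j(v_\ell)=\varepsilon\one\{\ell<j\}$, so $\overline W=1+\sum_{j\leq n}\pi_j^*$. Also $w_k(v_\ell)=1-\varepsilon_\ell$ and $u(v_\ell)=\varepsilon_\ell$. Thus $\pi_k^*=\max_\ell(1-\varepsilon_\ell)(1-\varepsilon+\varepsilon_\ell)$, and
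\[
C=1-\pi_k^*=\varepsilon-\max_\ell\varepsilon_\ell(\varepsilon-\varepsilon_\ell),\qquad U=\frac{k}{2(k-1)}\,\varepsilon^2 .
\]

Consider any equilibrium of a public segment $(x_0,\dots,x_n)$, and put $X_j=x_0+\dots+x_{j-1}$. Firm $j\leq n$ can secure $\varepsilon X_j$, so $m_j\geq\varepsilon X_j\geq\varepsilon_jX_j$ almost surely. Type $0$ has reservation markup $1$ for product $k$. For type $\ell\geq1$, it is
\[
1-(\varepsilon_\ell-m_\ell)^+\ \geq\ 1-\varepsilon_\ell(1-X_\ell)\ \geq\ 1-\sum_{\ell'}x_{\ell'}\varepsilon_{\ell'} .
\]
So firm $k$ earns at least the last expression. Total surplus is at most $1+\sum_{j\leq n}\varepsilon X_j$. Subtracting profits leaves consumers at most $\sum_\ell x_\ell\varepsilon_\ell$, which averages to $U$ over segments. Hence $P=U$.

In this family $\sigma$ is continuous in $\varepsilon$. As $\varepsilon\to0$, we have $\overline W\to1$ and $\sigma/\varepsilon\to1$, so $\tau/\sigma^2\to k/(2(k-1))$. This proves the asymptotic upper bound.

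Finally, the two-firm member of the family is admissible for every $k\geq2$. It has $C=\varepsilon$, $P=\varepsilon^2$ and $\overline W=1+\varepsilon(1-\varepsilon)\leq5/4$. As $\varepsilon$ varies, $\sigma$ takes every value in $(0,1)$, and $\tau=\overline W\sigma^2\leq5\sigma^2/4$.
\end{proof}

The last two terms in Lemma \ref{first} correspond to the two examples. With independent products $U=0$, and the lemma gives $P\geq C/(2k)$. Section \ref{ex2} shows that the coefficient $2k$ cannot be lowered below $k$. The square-root term accounts for the competition lost in Section \ref{ex1}. Step Five shows that this term cannot be replaced by any multiple of $P$.

\section{Conclusion}

The two parts of Li's theorem rest on different assumptions. Efficiency at minimax profits requires only that products be gross substitutes. Achieving it publicly relies on each consumer having at most one pivotal firm. When that number is instead bounded by some $k\geq2$, the share of surplus that public segmentation can guarantee consumers is of the order of the square of the share available privately. A rule that all sellers receive the same data can therefore be harmless where consumers choose one seller and costly where some choose two.

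Two quantities remain undetermined. For fixed $k$, Proposition \ref{square} locates the limiting coefficient only within a factor of $k/(k-1)$. And although it determines $R_k(\sigma)$ up to an absolute constant when $\sigma\leq1/k$, it does not settle the dependence on $k$ when $k\sigma$ is large.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ausubel, L. M. and P. R. Milgrom (2002). Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics} 1(1).

Babaioff, M., N. Nisan and R. Paes Leme (2014). Price competition in online combinatorial markets. arXiv:1401.1559.

Banerjee, S., K. Munagala, Y. Shen and K. Wang (2024). Fair price discrimination. \emph{ACM-SIAM Symposium on Discrete Algorithms}.

Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105(3), 921--957.

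Bergemann, D., B. Brooks and S. Morris (2025). On the alignment of consumer surplus and total surplus under competitive price discrimination. \emph{American Economic Journal: Microeconomics} 17(4), 234--259.

Dughmi, S. and H. Xu (2017). Algorithmic persuasion with no externalities. \emph{ACM Conference on Economics and Computation}.

Dworczak, P. and A. Kolotilin (2024). The persuasion duality. \emph{Theoretical Economics} 19(4).

Elliott, M., A. Galeotti, A. Koh and W. Li (2026). Market segmentation through information. \emph{Review of Economic Studies}, advance online publication.

Fujishige, S. and Z. Yang (2003). A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research} 28(3), 463--469.

Gul, F. and E. Stacchetti (1999). Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory} 87(1), 95--124.

Haghpanah, N. and R. Siegel (2022). The limits of multiproduct price discrimination. \emph{American Economic Review: Insights} 4(4), 443--458.

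Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101(6), 2590--2615.

Kelso, A. S. and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50(6), 1483--1504.

Kuwahara, K., S. Mikami and Y. Yamamoto (2026). Public vs private communication in Bayesian games. arXiv:2612.43542.

Li, W. (2020). Using information to amplify competition. arXiv:2010.05342.

Lu, Q. and N. Matsushima (2024). Personalized pricing when consumers can purchase multiple items. \emph{Journal of Industrial Economics} 72(4), 1507--1524.

Murota, K. (2003). \emph{Discrete Convex Analysis}. SIAM.

Narasimhan, C. (1988). Competitive promotional strategies. \emph{Journal of Business} 61(4), 427--449.

Simon, L. K. and W. R. Zame (1990). Discontinuous games and endogenous sharing rules. \emph{Econometrica} 58(4), 861--872.

Varian, H. R. (1980). A model of sales. \emph{American Economic Review} 70(4), 651--659.

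\endgroup
\end{document}
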